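# Private heterogeneous treatment effects at any number of queries, without private nuisance models

Claude

*Autonomous unpublished manuscript*

## Abstract

Schröder, Melnychuk and Feuerriegel (2025) release $d$ values of the conditional average treatment effect (CATE) under $(\varepsilon,\delta)$-differential privacy. Their noise grows with $d$, and they require private nuisance estimators, a regular second-stage model, and $\delta>0$. We remove all four restrictions. For an arbitrary bounded model class, we construct a mechanism whose mean squared error at queries drawn from the population has a bound that does not depend on $d$. With $n$ records, this bound is minimax optimal for every class and every $d$, up to logarithmic factors and an additive term $1/(n\varepsilon)$. With $\delta=0$, the same rate holds up to a factor $n^{o(1)}$. The nuisance learners need not be private. If their errors have exponential tails, they contribute only their non-private second-order rate. The mechanism is not computationally efficient.

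## 1 Introduction

Treatment effects are often estimated from sensitive records and then reported for many covariate profiles. Differential privacy (DP) must hold for all reported values jointly.

**Motivating example:** *A registry is asked to predict the benefit of a drug for each profile in a large public cohort. The cohort may be larger than the registry. The analysts want to model both the confounding and the effect with regression trees.*

The closest result is Theorem 1 of Schröder et al. (2025), called DP-CATE. It fits private nuisance functions, runs an orthogonal second-stage regression, and adds Gaussian noise scaled by the Euclidean norm of a $d$-dimensional influence function. Already for a constant working model, each answer receives noise with variance of order $d\ln(n)\ln(1/\delta)/(n\varepsilon)^2$.

| | DP-CATE | This paper |
|---|---|---|
| Squared error per answer | grows with $d$ | bounded uniformly in $d$ |
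| Nuisance learners | must be private | need not be private |
| Second stage | regular, with an influence function | any bounded class |
| Privacy | $\delta>0$, $n$ sufficiently large | $\delta\ge0$, every $n$ |
| Lower bound | none | matching, class by class |

*What makes this difficult?* One cannot simply release a private model and evaluate it, because even thresholds on the real line are not privately learnable (Alon, Livni, Malliaris and Moran, 2019). The same obstacle applies to the nuisance functions. Answering the queries separately divides the privacy budget among them. Our mechanism therefore chooses all answers jointly and never releases a nuisance model.

**Contributions:** (1) We prove an error bound free of $d$ for every bounded real-valued class, under both approximate and pure DP (Theorem 1). (2) We obtain quasi-oracle efficiency with non-private nuisance learners (Theorem 2). (3) We show that the rate cannot be improved (Theorem 3).

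## 2 Related work

**CATE estimation:** We use the R-learner (Nie and Wager, 2021) and the DR-learner (Kennedy, 2023). Foster and Syrgkanis (2023) bound the error of such learners by an oracle term plus the fourth power of the nuisance error. We recover this form under privacy.

**Private prediction:** Dwork and Feldman (2018) proposed privatizing predictions instead of models. For one binary prediction, the sample complexity is known up to logarithms (Dagan and Feldman, 2020; Li et al., 2025). For arbitrarily many binary predictions and $\delta>0$, the bounds of Bassily et al. (2018) and Nandi and Bassily (2020) grow as the power $3/2$ of the VC dimension. Naor et al. (2023) and Yan (2026) treat stronger query models. These four works answer queries online, whereas we receive them in one batch, as DP-CATE does.

**Private treatment effects:** Niu et al. (2022) build CATE meta-learners from private base learners. Lebeda et al. (2025) allow non-private nuisance models for the scalar average treatment effect by averaging over folds.

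**Ideas that we borrow:** Our selection steps are exponential mechanisms (McSherry and Talwar, 2007). Beimel et al. (2015) used the fact that one more point at most doubles the number of labelings. Dagan and Feldman (2020) and Li et al. (2025) form candidates on a subsample and score them on all the data. Nets built on public points appear in Alon, Bassily and Moran (2019). Our score combines pairwise tests (Birgé, 2006) with stabilization over deletions, in the spirit of Cummings and Durfee (2020) and Linder et al. (2025).

**Research gap:** To our knowledge, no earlier work attains the optimal rate uniformly in $d$ for general real-valued classes, even with known nuisance functions.

## 3 Problem formulation

**Notation:** Positive constants $c,C$ depend only on the overlap constant $\kappa$ below. We write $\|\cdot\|_p$ for the $L_p(P_X)$ norm. The symbols $P_X(\cdot)$ and $\mathbb E_X$ refer to a fresh covariate, with everything else fixed.

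**Setting:** We observe $3n$ independent copies of $Z=(X,A,Y)\sim P$, split into folds $D_1,D_2,D_3$ of size $n\ge2$. Here $X$ takes values in a Euclidean space, $A\in\{0,1\}$, and $|Y|\le1$. Put $\pi(x)=P(A=1\mid X=x)$, $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$, and $\eta=(\pi,\mu_0,\mu_1)$. We assume $\kappa\le\pi\le1-\kappa$ for a known $\kappa>0$.

**Estimand:** Under consistency and unconfoundedness, the CATE is $\tau=\mu_1-\mu_0$. The working class $\mathcal G$ is any set of measurable functions with values in $[-1,1]$, and it need not contain $\tau$. We take $\mathcal G$ countable to avoid measurability questions. For the usual models this means using rational parameters.

### 3.1 Neyman-orthogonal meta-learners

All nuisance estimates $\hat\eta$ are clipped so that $\kappa\le\hat\pi\le1-\kappa$ and $|\hat\mu_a|\le1$. We write $|\hat\eta-\eta_0|(x)$ for the largest of the three componentwise differences. For a candidate effect $t\in[-1,1]$, let $\xi(z;\hat\eta,t)$ be either of the residuals

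$$\xi^{\rm R}=(a-\hat\pi)(y-\hat\mu_a)+(a-\hat\pi)^2(\hat\mu_1-\hat\mu_0-t),\qquad \xi^{\rm DR}=\frac{(a-\hat\pi)(y-\hat\mu_a)}{\hat\pi(1-\hat\pi)}+\hat\mu_1-\hat\mu_0-t .$$

Both satisfy

$$|\xi|\le C,\qquad |\xi(z;\hat\eta,t)-\xi(z;\eta_0,t)|\le C|\hat\eta-\eta_0|(x),\tag{1}$$

$$\mathbb E[\xi\mid X]=\omega\,(\tau+B_{\hat\eta}-t),\qquad \tfrac\kappa2\le\omega\le1,\qquad |B_{\hat\eta}|\le\tfrac2\kappa|\hat\pi-\pi|\max_a|\hat\mu_a-\mu_a|.\tag{2}$$

To verify (2), put $Q=(\hat\pi-\pi)\{(1-\hat\pi)(\hat\mu_0-\mu_0)+\hat\pi(\hat\mu_1-\mu_1)\}$. The R-learner has $\omega=\pi(1-\pi)+(\hat\pi-\pi)^2$ and $B_{\hat\eta}=Q/\omega$. The DR-learner has $\omega=1$ and $B_{\hat\eta}=(\hat\pi-\pi)\{(\hat\mu_1-\mu_1)/\hat\pi+(\hat\mu_0-\mu_0)/(1-\hat\pi)\}$.

A *nuisance learner* is any measurable map from samples to such estimates. If it is randomized, we draw its seed once, independently of the data. For $J\subseteq D_1$, let $\hat\eta_J$ be its output on $D_1\setminus J$.

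Fix a reference $\eta_0$ obeying the same bounds, for example $\eta_0=\eta$. It is used only in the analysis. The *remainder* $r=r(D_1)$ is the least $r\ge0$ such that

$$\mathbb E_X(\Psi_J-b)_+\le \frac{r^2}{b}+\frac{L^2(|J|+1)}{n}\quad\text{for all }J\subseteq D_1,\ b\in(0,1],\qquad \Psi_J:=|B_{\hat\eta_J}|+|\hat\eta_J-\eta_0|^2.\tag{3}$$

Here $L=\lceil\log_2(8n/\delta)\rceil$ if $\delta>0$, and $L=\lceil\log_2(8n)\rceil$ if $\delta=0$. Every learner has $r\le C$. Theorem 2 bounds $r$ in familiar terms.

### 3.2 Differential privacy

Let $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. A mechanism receives the data and public queries $x_1,\dots,x_d$, and returns $\hat{\boldsymbol\tau}=(\hat\tau_1,\dots,\hat\tau_d)$. It is $(\varepsilon,\delta)$-DP if
$$\Pr\nolimits_D(\hat{\boldsymbol\tau}\in O)\le e^\varepsilon\Pr\nolimits_{D'}(\hat{\boldsymbol\tau}\in O)+\delta$$
for all queries, all events $O$, and all datasets $D,D'$ that differ in one record.

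### 3.3 Problem statement

Privacy must hold for arbitrary queries. Accuracy is measured at queries drawn independently from $P_X$ and independently of the data. This is the $L_2$ criterion used by Schröder et al.

A finite set $\{x_i\}$ is *$b$-shattered* if there are levels $t_i$ such that, for all signs $\sigma_i$, some $g\in\mathcal G$ has $\sigma_i(g(x_i)-t_i)\ge b$ for all $i$. Let $\mathrm{fat}(b)$ be the supremum of the sizes of such sets.

Let $v_P(b)$ be the least integer such that, with probability at least $1-1/n$, a sample of $n$ covariates contains no $b$-shattered set larger than $v_P(b)$. Then $v_P\le\mathrm{fat}$, and $v_P$ can be small even when $\mathrm{fat}$ is infinite. For either function $v$, define

$$\mathfrak R(v)=\sup_{0<b\le1}\ \min\Big\{b^2,\ \frac{v(b)}n+\frac{b\,v(b)}{n\varepsilon}\Big\}.$$

## 4 Our framework

**Overview:** We determine the answers from coarse to fine resolution. At each resolution, a score with small sensitivity rates the functions in $\mathcal G$. The queries are mixed with a random subsample of private covariates, which we call *padding*. We give each of these points a sign and then repeatedly flag wrong signs.

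Few signs remain wrong. Queries and padding are exchangeable, so any given query is unlikely to carry a wrong sign. The signs of the padding stay hidden, which limits the influence of each padding point on the output.

### 4.1 The mechanism

We use $S$ stages of $R=L/\nu$ rounds each, with the following parameters.

| | $S$ | $\nu$ | $K$ |
|---|---|---|---|
| $\delta>0$ | $L$ | $1/(100L^3)$ | $3$ |
| $\delta=0$ | $\lceil\sqrt{L/\ln L}\,\rceil$ | $1$ | $(1+L)^S$ |

At resolution $b$, put

$$\beta=\min(b,\varepsilon),\quad \gamma=\frac{n^{-1/S}}8,\quad q=\frac{\varepsilon}{128L},\quad \theta=\frac{c_1\beta}{SRL^3},\quad N=\frac{c_1\gamma\theta nb}{KL}.$$

We first choose the constant $C_1$ below sufficiently large, and then $c_1$ sufficiently small. Both depend only on $\kappa$. In particular, $KN/n\le q$.

**Nets.** Given finitely many covariates, go through $\mathcal G$ in a fixed order. Keep a function if its maximum distance on these covariates from every previously kept function exceeds $b$. The kept functions form a finite *net*. Let $\Pi g$ be the first net element within distance $b$ of $g$.

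**The score.** Suppose that some covariates from $D_3$ have been designated as *net points*. Let $J=J_1\cup J_3$ consist of records $J_1\subseteq D_1$ and net points $J_3$. Write $\hat\eta_J=\hat\eta_{J_1}$. Let $\mathcal G_J$ and $\Pi_J$ be the net and projection for the net points outside $J_3$. Define

$$T_J(h,h')=\sum_{Z\in D_2}\operatorname{sign}(h'-h)(X)\,\mathbf 1\{|h'-h|(X)>16b\}\ \xi\Big(Z;\hat\eta_J,\frac{h+h'}2(X)\Big),$$

$$M_J(g)=\max_{h'\in\mathcal G_J}T_J(\Pi_Jg,h'),\qquad w(J)=C_1\Big(L^2|J_1|+\frac L\beta|J_3|\Big),$$

$$F(g)=\Big\lceil\min_I\max_{J\supseteq I}\big\{M_J(g)-w(J)+2w(I)\big\}\Big\rceil.\tag{4}$$

The score $F$ is bounded and integer-valued, so its minima are attained.

**The routine $\mathrm{Sign}(b,\psi)$.** Here $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz.

1. Independently for each record of $D_3$, make its covariate a net point with probability $q$, a padding point with probability $N/n$, and unused otherwise. Form $F$.
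2. Let $U$ index the first $d_0=\min(d,\lceil N\rceil)$ queries together with the padding. Set $s_i=1$ for all $i\in U$.
3. For each stage $k=1,\dots,S$:
   - Say that $g$ *passes* $i$ if $s_i\psi(g(x_i))\le-30(2k-1)b$.
   - For $V\subseteq U$, let $F(V)$ be the minimum of $F(g)$ over functions passing all $i\in V$, or $\infty$ if there are none.
   - Start with all points unflagged. In each of $R$ rounds, draw a set $V$ of unflagged points with probability proportional to $\nu^{|V|}e^{-\theta F(V)}$, and flag its points.
   - At the end of the stage, reverse the signs of the flagged points.
4. Return $s_j$ for the queries $j\le d_0$. If $d>d_0$, form the net on the first $d_0$ queries. Draw an element $h$ with probability proportional to $\exp(-\theta\min_{\Pi g=h}F(g))$, and return $s_j=\operatorname{sign}\psi(h(x_j))$ for $j>d_0$, with ties set to $1$.

**From signs to answers.** Let $\mathrm{tri}_\lambda$ be the $4\lambda$-periodic function equal to $t$ on $[-\lambda,\lambda]$ and to $2\lambda-t$ on $[\lambda,3\lambda]$. Start with all $\hat\tau_j=0$. For $\lambda=(3/4)^l$, $l=0,\dots,2L-1$, do the following.

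- Put $b=\lambda/(240S)$. For $e=0,\dots,7$, call $\mathrm{Sign}(b,\mathrm{tri}_\lambda(\cdot-e\lambda/2))$ on all queries, with fresh randomness.
- For each $j$, round $\hat\tau_j$ to a nearest point $e'\lambda/2$ with $e'\in\mathbb Z$. Take $s_j$ from the call with $e\equiv e'\pmod 8$, and set $\hat\tau_j=(e'+s_j)\lambda/2$.

### 4.2 Guarantees for any number of queries

**Theorem 1 (Any number of queries).** *For every class $\mathcal G$, every nuisance learner and every $d\ge1$, the mechanism is $(\varepsilon,\delta)$-DP. For queries drawn from $P_X$, every $j\le d$ satisfies*

$$\mathbb E\big(\hat\tau_j-\tau(x_j)\big)^2\le \Lambda\Big(\mathfrak R(v_P)+\frac1{n\varepsilon}\Big)+CL^7\Big(\inf_{g\in\mathcal G}\|g-\tau\|_2^2+\mathbb E r^2\Big).$$

*Here $\Lambda=CL^{18}$ if $\delta>0$, and $\Lambda=\exp(C\sqrt{L\ln L})=n^{o(1)}$ if $\delta=0$.*

*Proof.* See Supplements B.1 and B.2. ∎

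The mechanism uses neither $v_P$ nor $r$. It therefore adapts to the covariate distribution and to the quality of the first stage.

### 4.3 Quasi-oracle efficiency and optimality

**Theorem 2 (Nuisance estimation).**

*(a) Let $p\in[2,4]$ and $K_0\ge1$. Suppose that, for every sample size in $[n/2,n]$ and every $t>0$, the learner satisfies*
$$\|\hat\eta-\eta\|_p^2\le\rho^2+K_0t/n\quad\text{with probability at least }1-e^{-t}.$$
*If $L\ge CK_0$, then the choice $\eta_0=\eta$ gives $\mathbb Er^2\le C(\rho^p+1/n)$.*

*(b) Alternatively, let $\hat\eta$ be any $(\varepsilon,\delta)$-DP estimate computed from $D_1$, and use it in place of every $\hat\eta_J$. Then Theorem 1 holds with $\mathbb E\|B_{\hat\eta}\|_2^2$ in place of $\mathbb Er^2$.*

*Proof.* See Supplement B.3. ∎

Part (b) covers the setting of DP-CATE and keeps the product form (2) of the bias. Part (a) needs no private first stage, and its bound does not involve $\varepsilon$. With $p=4$, a non-private rate $\rho=O(n^{-1/4})$ makes the remainder $O(1/n)$ at every privacy level.

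**Theorem 3 (Lower bound).** *Let $\delta\le\varepsilon$, and suppose $\mathfrak R(\mathrm{fat})\ge C\ln^2(n)/(n\varepsilon)$. For every $d\ge1$ and every $(\varepsilon,\delta)$-DP mechanism, there is a distribution with $\pi\equiv1/2$ and $\tau\in\mathcal G$ such that*
$$\frac1d\sum_{j=1}^d\mathbb E\big(\hat\tau_j-\tau(x_j)\big)^2\ge \frac{c\,\mathfrak R(\mathrm{fat})}{\ln^2n}.$$

*Proof.* See Supplement B.4. ∎

When $\pi$ is known, the constant learner $\hat\eta=\eta_0=(\pi,0,0)$ has $r=0$. The minimax error over $\tau\in\mathcal G$ is then $\mathfrak R(\mathrm{fat})$ for every $d$, up to the stated factors and the additive term $1/(n\varepsilon)$. By Theorem 2(a), observational data allow the same rate whenever $\rho^p\le C\,\mathfrak R(\mathrm{fat})$.

## 5 Examples

**Trees and neural networks:** If $\mathcal G$ has pseudo-dimension $W$, then $\mathfrak R(\mathrm{fat})\le2W/(n\varepsilon)$. Suppose that the nuisance functions lie in bounded classes of pseudo-dimension $W'$. Least squares satisfies Theorem 2(a) with $p=2$ and $\rho^2\le CW'\ln(n)/n$ (see Györfi et al., 2002, Chapter 11). For $\tau\in\mathcal G$ and $\delta>0$, the error is therefore
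$$\frac W{n\varepsilon}+\frac{W'}n$$
up to logarithms. If the $L_4$ and $L_2$ norms are equivalent on nuisance differences, the second term improves to $(W'/n)^2$. Only the complexity of the effect is divided by $\varepsilon$. This includes step functions, which cannot be learned privately.

**Nonparametric classes:** If $\mathrm{fat}(b)\le Cb^{-k}$, then $\mathfrak R(\mathrm{fat})$ is at most of order
$$n^{-2/(2+k)}+(n\varepsilon)^{-\min\{1,\,2/(1+k)\}}.$$
Monotone effects of a scalar covariate have $k=1$. The unit ball of a reproducing kernel Hilbert space with kernel bounded by one has $k=2$.

## 6 Discussion

**Applicability:** Our results describe what is statistically possible. The score refits the nuisance learner on exponentially many subsets, and the logarithmic factors are large. For a fixed regular parametric model and few queries, the noise of DP-CATE can be smaller than our bound. Our accuracy guarantee concerns a batch of queries from $P_X$.

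**Open questions:** We do not know whether the factor $n^{o(1)}$ for pure DP can be made polylogarithmic. Efficient implementations are also open.

**Conclusion:** Up to lower-order factors, the minimax error of private CATE prediction does not depend on the number of queries or on whether $\delta$ is zero. Attaining it does not require private nuisance models.

## A Supporting lemmas

We use the following covering bound (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Suppose that a set of at most $n$ points has no $(b/8)$-shattered subset larger than $v$. Then $\mathcal G$ splits into at most $\exp\{C(1+v)\ln^2(2n/b)\}$ cells, each of diameter at most $b$ in the maximum norm on these points.

Fix a resolution $b$ used by the mechanism, so that $\ln(1/b)\le CL$. Let $\mathcal N$ be this bound for $v=v_P(b/8)$, and put
$$H=2\ln\mathcal N+L\le C\big(1+v_P(b/8)\big)L^2 .$$

**Lemma 1 (Sample and population).** *Fix $t>0$ and draw $m\le n/2$ independent covariates. Let $n_t(g,g')$ count those at which $|g-g'|>t$. With probability at least $1-C/n$, the net on any subset of the covariates has at most $\mathcal N$ elements, and all $g,g'\in\mathcal G$ satisfy*
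$$mP_X(|g-g'|>t+4b)\le3n_t(g,g')+9H,\qquad n_{t+4b}(g,g')\le3mP_X(|g-g'|>t)+9H .$$

*Proof.* A net has at most one element in each cell, which gives the first claim.

Draw an independent second sample of size $m$, with counts $n'_t$. Let $\mathcal E$ be the event that some pair has $n'_{t+4b}>3n_t+8H$. Pair the two samples and condition on the unordered pairs. Except with probability $1/n$, the pooled sample admits $\mathcal N$ cells. Choose one representative per cell.

On $\mathcal E$, some pair of representatives has $n'_{t+2b}>3n_{t+2b}+8H$. For a fixed pair, the sum $s$ of these two counts is determined by the conditioning, and their difference is a sum of at most $s$ independent random signs. The inequality forces $s>8H$ and a difference above $s/2$. By Hoeffding's inequality, this has probability at most $e^{-s/8}\le e^{-H}$. Hence $\Pr(\mathcal E)\le1/n+\mathcal N^2e^{-H}\le2/n$.

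A binomial variable has a median within one of its mean. So if the first inequality of the lemma fails for some pair, $\mathcal E$ has conditional probability at least $1/2$. The second inequality follows in the same way from the event with the samples exchanged, using $H\ge3$. ∎

**Lemma 2 (Sensitivity).** *Uniformly in $g$ and in the data, replacing a record of $D_1$ or $D_2$ changes $F(g)$ by at most $CL^2$. Adding a net point changes it by at most $CL/\beta$.*

*Proof.* By (1), replacing a record of $D_2$ changes each $T_J$ by at most $C$.

Let $i$ be a record of $D_1$ or a net point. Let $f$ and $f^-$ be the unrounded values of (4) with and without $i$. Restricting the minimum to $I\ni i$ gives $f\le f^-+w(\{i\})$. Restricting the maximum to $J\ni i$ gives $f\ge f^--w(\{i\})$. A replacement is a deletion followed by an addition, and rounding adds at most one. ∎

From now on, fix $g^*\in\mathcal G$ and put
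$$\alpha=\|g^*-\tau\|_2,\qquad E=\frac{n(\alpha^2+r^2)}b+\frac{HL}\beta .$$

**Lemma 3 (The score detects errors).** *Condition on the roles assigned in step 1, and suppose that the number $m$ of net points lies in $[qn/2,2qn]$. With probability at least $1-C/n$, every $g\in\mathcal G$ satisfies*
$$c\,nb\,P_X(|g-g^*|>26b)\le F(g)-F(g^*)+CE .$$

*Proof.* Condition on $D_1$ and on net points for which Lemma 1 holds with $t=b$. Since $n_b(g,\Pi_Jg)\le|J_3|$, all $g$ and $J$ satisfy
$$P_X(|g-\Pi_Jg|>5b)\le u_J:=\frac{3|J_3|+9H}m\le\frac{CL(|J_3|+H)}{n\varepsilon}.\tag{5}$$

Fix $J$, write $h^*=\Pi_Jg^*$, and set
$$e_J=(|\tau-g^*|-b)_++(\Psi_{J_1}-b)_++2\cdot\mathbf 1\{|g^*-h^*|>5b\}.$$
Pointwise, $|\tau+B_{\hat\eta_J}-h^*|\le7b+e_J$ and $|\hat\eta_J-\eta_0|^2\le b+e_J$. By (3) and (5),
$$\bar e_J:=\mathbb E_Xe_J\le\frac{\alpha^2+r^2}b+\frac{L^2(|J_1|+1)}n+2u_J .$$

*Mean of a test.* For $h\in\mathcal G_J$, put $p_h=P_X(|h-h^*|>16b)$. On this event, the midpoint of $h$ and $h^*$ is more than $8b$ away from $h^*$. By (2), each summand of $T_J(h,h^*)$ therefore has mean at least $\kappa bp_h/2-\bar e_J$.

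*Fluctuation of a test.* We use Bernstein's inequality in the following form. Take $n$ i.i.d. terms bounded by $C$, with second moment at most $m_2$, and let $\vartheta\in(0,1]$. With probability at least $1-e^{-t}$, their sum falls below its mean by at most $\vartheta nm_2+Ct/\vartheta$.

Split each summand into its value at $\eta_0$ and a correction.

- The value at $\eta_0$ has second moment at most $Cp_h$ and *does not depend on $J_1$*. Take $\vartheta=cb$ and $t=H+L|J_3|$, with a union bound over $(J_3,h)$.
- By (1), the correction has second moment at most $C(bp_h+\bar e_J)$. Take $\vartheta=c$ and $t=H+L|J|$, with a union bound over $(J,h)$.

Each union bound costs at most $\mathcal Ne^{-H}(1+e^{-L})^{2n}\le C/n$. With $c$ small, we obtain for all $J$ and $h\in\mathcal G_J$ that
$$T_J(h,h^*)\ge cnbp_h-C\Big(n\bar e_J+\frac{H+L|J_3|}b+L|J|\Big)\ge cnbp_h-C\Big(E+L^2|J_1|+\frac{L|J_3|}\beta\Big).$$

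*From tests to the score.* For $h=\Pi_Jg$, (5) gives $p_h\ge P_X(|g-g^*|>26b)-2u_J$. Also $T_J(h^*,h)=-T_J(h,h^*)$. No constant so far depends on $C_1$. For $C_1$ large, therefore,
$$M_J(g)\ge cnbP_X(|g-g^*|>26b)-CE-w(J),\qquad M_J(g^*)\le CE+w(J).$$
Taking $J=I$ in (4) gives $F(g)\ge cnbP_X(|g-g^*|>26b)-CE$. Taking $I=\emptyset$ gives $F(g^*)\le CE$. ∎

**Lemma 4 (Accuracy of the signs).** *For each query $j$, the output of $\mathrm{Sign}(b,\psi)$ satisfies*
$$\Pr\{s_j\psi(g^*(x_j))\le-60Sb\}\le CR\Big(\frac HN+\frac{\mathbb E[E]}{nb}\Big).$$

*Proof.* The claim is trivial if $N<16L$. Otherwise, by Chernoff's bound, with probability at least $1-C/n$ there are between $qn/2$ and $2qn$ net points and $N/2\le|U|\le4N\le n/2$. Condition on such roles. The points of $U$ are then i.i.d. and independent of $F$.

Work on the event where Lemma 3 holds and Lemma 1 holds for $U$ with $t=26b$. All excluded events together have probability at most $C/n\le CH/N$. In Steps 1 and 2, expectations are over the draws of the flagged sets.

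*Step 1: one round.* Call $i\in U$ *bad for $g$* if $|g-g^*|(x_i)>30b$, and let $\mathrm{bad}(g)$ count these points. Lemma 1 gives
$$\mathrm{bad}(g)\le12NP_X(|g-g^*|>26b)+9H.$$

Condition on the earlier rounds. Let $p(V)$ be the probability of drawing $V$. When $p(V)>0$, let $g_V$ attain $F(V)$. The empty set has weight at least $e^{-\theta F(g^*)}$, and $\nu\le1$. Hence
$$\theta\{F(g_V)-F(g^*)\}\le\ln(1/p(V)).\tag{6}$$
By Lemma 3 and the choice of $N$,
$$\mathrm{bad}(g_V)\le\frac\gamma L\ln\frac1{p(V)}+\Gamma-1,\qquad\Gamma:=1+9H+\frac{CNE}{nb}.$$
Gibbs' inequality, applied with the law proportional to $e^{-L|V|}$, bounds the entropy of $V$ by $L\,\mathbb E|V|+|U|e^{-L}\le L\,\mathbb E|V|+1$. Thus
$$\mathbb E\,\mathrm{bad}(g_V)\le\gamma\,\mathbb E|V|+\Gamma.\tag{7}$$

*Step 2: one stage.* Let $W_k$ be the set of $i\in U$ with $s_i\psi(g^*(x_i))\le-60kb$ after stage $k$. Let $\Sigma$ be the sum of $\mathrm{bad}(g_V)$ over the rounds of stage $k$.

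Since $\psi$ is 1-Lipschitz, a flagged point outside $W_{k-1}$ is bad for the corresponding $g_V$. So at most $|W_{k-1}|+\Sigma$ points are flagged in the stage. Summing (7) and using $\gamma\le1/2$ gives
$$\mathbb E\Sigma\le2\gamma\,\mathbb E|W_{k-1}|+2R\Gamma.$$

Call $i$ *due* if $s_i\psi(g^*(x_i))\le-60kb$ at the start of the stage. Consider a round in which a due point $i$ is still unflagged. If $i\notin V$ and $i$ is not bad for $g_V$, then $g_V$ also passes $i$, so $p(V\cup\{i\})=\nu p(V)$. Summing over such $V$ gives
$$\Pr(i\in V)\ge\nu\big\{\Pr(i\notin V)-\Pr(i\text{ is bad for }g_V)\big\}.$$
Hence $\Pr(i\notin V)\le(1+\nu)^{-1}+\Pr(i\text{ is bad for }g_V)$. Sum over $i$ and iterate over the rounds. Since $(1+\nu)^R\ge2^L$, the expected number of due points that are never flagged is at most $|U|2^{-L}+\mathbb E\Sigma\le1+\mathbb E\Sigma$.

A flagged point of $W_{k-1}$ is not in $W_k$, because its sign is reversed. So $W_k$ contains only unflagged due points and flagged points outside $W_{k-1}$. Therefore
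$$\mathbb E|W_k|\le1+2\,\mathbb E\Sigma\le4\gamma\,\mathbb E|W_{k-1}|+5R\Gamma .$$
As $4\gamma=n^{-1/S}/2$, we conclude that $\mathbb E|W_S|\le1+10R\Gamma$.

*Step 3: queries $j\le d_0$.* The stages treat all points of $U$ symmetrically, and these points are exchangeable given the roles. Averaging over the data, each lies in $W_S$ with the same probability $\mathbb E|W_S|/|U|$. Since $|U|\ge N/2$, the claim follows.

*Step 4: queries $j>d_0$.* Apply Lemma 1 with $t=b$ to the first $d_0=\lceil N\rceil$ queries. Let $h$ be the selected net element, and let $g_h$ minimize $F$ subject to $\Pi g_h=h$. As in (6), the expectation of $\theta\{F(g_h)-F(g^*)\}$ is at most the entropy of $h$, and hence at most $H$. Lemmas 1 and 3 now give
$$\mathbb E\,P_X(|h-g^*|>31b)\le\frac{9H}{N}+\frac{C(H/\theta+\mathbb E[E])}{nb}+\frac Cn .$$
The query $x_j$ is independent of $h$. If $|h-g^*|(x_j)\le31b$, then $s_j\psi(g^*(x_j))\ge-31b>-60Sb$. Since $N\le\theta nb$, the claim follows. ∎

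## B Proofs

### B.1 Proof of Theorem 1: privacy

The output is a function of $16L$ calls to Sign. By basic composition, it suffices to show that each call is $(\varepsilon_0,\delta_0)$-DP, where $\varepsilon_0=\varepsilon/(16L)=8q$ and $\delta_0=\delta/(16L)$. Fix the seed of the learner.

A call makes at most $SR+1$ selections. If $F$ changes uniformly by at most $\Delta$, the probabilities in each selection change by a factor of at most $e^{2\theta\Delta}$.

**A record of $D_1$ or $D_2$.** By Lemma 2, the total privacy loss is at most $2\theta\cdot CL^2(SR+1)\le\varepsilon_0$.

**A record $i$ of $D_3$.** Fix the roles of the other records. Let $Q_0$, $Q_{\rm net}$ and $Q_{\rm pad}$ be the output laws when $i$ is unused, a net point, or padding. The law $Q_0$ does not depend on record $i$. By Lemma 2 and the choice of $\theta$, we have $Q_{\rm net}\le3Q_0$. We claim that
$$Q_{\rm pad}(O)\le KQ_0(O)+\delta_0\quad\text{for all events }O.\tag{8}$$

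The selection of $h$ in step 4 does not involve the padding. Define the *visible transcript* as the sequence of sets $V\setminus\{i\}$. It determines all flags and signs other than those of $i$. So it suffices to prove (8) for its laws, which we denote by the same symbols.

Consider a round in which $i$ is unflagged. For $V\not\ni i$, the weight of $V$ is the same as in the run without $i$. Since $F(V\cup\{i\})\ge F(V)$, the weight of $V\cup\{i\}$ is at most $\nu$ times the weight of $V$. So including $i$ multiplies the normalizing constant by a number in $[1,1+\nu]$. If $i$ is already flagged, the round is the same as without $i$.

*Case $\delta=0$.* Fix a visible transcript $\zeta$ and the set of rounds in which $i$ is flagged. With $\nu=1$, the preceding comparison bounds the probability of this joint outcome by $Q_0(\zeta)$. The point $i$ is flagged at most once per stage, so there are at most $(1+R)^S=K$ possible sets of rounds. Summing over them proves (8).

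*Case $\delta>0$.* Given the entire past, the law of $V\setminus\{i\}$ is within a factor $1+\nu$, in both directions, of its conditional law under $Q_0$. The latter depends only on the visible past. The comparison therefore survives averaging over the hidden history of $i$.

We now use the argument of Dwork et al. (2010). The log-likelihood ratio of the visible transcript has $SR=L^2/\nu$ increments. Each is bounded by $\nu$ in absolute value and has conditional mean at most $\nu(e^\nu-1)\le2\nu^2$. Note that $\ln(1/\delta_0)\le3L$. By Azuma's inequality, except with $Q_{\rm pad}$-probability $\delta_0$, the log-likelihood ratio is at most
$$2\nu^2SR+2\nu\sqrt{2SR\ln(1/\delta_0)}\le2\nu L^2+2\sqrt{6\nu L^3}\le1 .$$
This proves (8) with $K=3$.

Finally, average over the role of $i$ and use $KN/n\le q$. For neighboring datasets,
$$\Pr\nolimits_D(O)\le(1+4q)Q_0(O)+\delta_0,\qquad\Pr\nolimits_{D'}(O)\ge(1-2q)Q_0(O).$$
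Since $(1+4q)/(1-2q)\le e^{8q}=e^{\varepsilon_0}$, the call is $(\varepsilon_0,\delta_0)$-DP. ∎

### B.2 Proof of Theorem 1: accuracy

Fix $j$. Say that level $\lambda$ *succeeds* if all eight of its calls have $s_j\psi(g^*(x_j))>-60Sb=-\lambda/4$.

Suppose that $|\hat\tau_j-g^*(x_j)|\le\lambda$ before the level. This holds at the first level. Then $t=g^*(x_j)-e'\lambda/2$ satisfies $|t|\le5\lambda/4$. By periodicity, the selected call has $\psi(g^*(x_j))=\mathrm{tri}_\lambda(t)$.

The function $\mathrm{tri}_\lambda$ is odd and is at most $-\lambda/4$ on $[-5\lambda/4,-\lambda/4]$. So success implies $s_jt\in(-\lambda/4,5\lambda/4]$. The new error is then $|t-s_j\lambda/2|\le3\lambda/4$, which continues the induction.

If all levels succeed, the final squared distance to $g^*(x_j)$ is at most $(3/4)^{4L}\le1/n$. An update at level $\lambda$ always moves the answer by at most $3\lambda/4$. So if the first failure occurs at level $\lambda$, the final distance is at most $4\lambda$. Hence
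$$\mathbb E(\hat\tau_j-g^*(x_j))^2\le\frac1n+16\sum_\lambda\lambda^2\Pr(\text{level }\lambda\text{ fails}).$$

Insert the values of $H$, $N$ and $E$ into Lemma 4, and use $b/\beta\le1+b/\varepsilon$. This gives
$$b^2\Pr(\text{level }\lambda\text{ fails})\le\frac{CKSR^2L^6}{\gamma}\min\Big\{b^2,\ \big(1+v_P(b/8)\big)\Big(\frac1n+\frac b{n\varepsilon}\Big)\Big\}+CR(\alpha^2+\mathbb Er^2).$$
The minimum is at most $64\,\mathfrak R(v_P)+2/(n\varepsilon)$. There are $2L$ levels, and $\lambda=240Sb$. Adding the error of $g^*$, we obtain
$$\mathbb E(\hat\tau_j-\tau(x_j))^2\le\frac{CKS^3R^2L^7}\gamma\Big(\mathfrak R(v_P)+\frac1{n\varepsilon}\Big)+CS^2RL(\alpha^2+\mathbb Er^2).$$

For $\delta>0$, we have $S=L$, $R=100L^4$, $K=3$ and $\gamma\ge1/16$. The two factors are then $CL^{18}$ and $CL^7$. For $\delta=0$, we have $S\le R=L$, and both $K$ and $1/\gamma$ are at most $\exp(C\sqrt{L\ln L})$. Taking the infimum over $g^*$ completes the proof. ∎

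### B.3 Proof of Theorem 2

(a) By (2), $\Psi_J\le C|\hat\eta_J-\eta|^2$. Apply the hypothesis with $t=L(|J|+1)$ to every $J$ with $|J|\le n/2$. The total failure probability is at most $e^{-L}(1+e^{-L})^n\le C/n$. Outside this event, since $L\ge CK_0$,
$$\|\Psi_J\|_{p/2}\le C\rho^2+L^2(|J|+1)/n .$$

Write $\Psi_J=\Psi'+\Psi''$, where both parts are nonnegative multiples of $\Psi_J$, with $\|\Psi'\|_{p/2}\le C\rho^2$ and $\|\Psi''\|_{p/2}\le L^2(|J|+1)/n$. For $b\le1$ and $t\ge0$, we have $b(t-b)_+\le t^{p/2}$. Therefore
$$\mathbb E_X(\Psi_J-b)_+\le\mathbb E_X(\Psi'-b)_++\mathbb E_X\Psi''\le\frac{C\rho^p}b+\frac{L^2(|J|+1)}n .$$
For $|J|>n/2$, (3) holds because $\Psi_J\le C\le L^2/2$. Thus $r^2\le C\rho^p$ outside the failure event, and $r^2\le C$ on it.

(b) The mechanism now uses $D_1$ only through $\hat\eta$, so privacy for $D_1$ follows by post-processing. The privacy proof for $D_2$ and $D_3$ is unchanged. For accuracy, condition on $\hat\eta$ and apply Theorem 1 to the constant learner with $\eta_0=\hat\eta$. Then $\Psi_J=|B_{\hat\eta}|$, and $r\le\|B_{\hat\eta}\|_2$. ∎

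### B.4 Proof of Theorem 3

Write $\mathfrak R=\mathfrak R(\mathrm{fat})$. Capping $\mathrm{fat}$ at $n$ does not change $\mathfrak R$. So we can choose $b$ and a $b$-shattered set of size $k\le n$ with
$$\min\{b^2,\ k/n+bk/(n\varepsilon)\}\ge\mathfrak R/2.$$
The hypothesis gives $b\ge n^{-1/2}$ and $k\ge(C/4)\ln^2n$.

Round the values of $2^k$ shattering functions on this set to nearest multiples of $\zeta=1/(100n)$. We get $2^k$ vectors over an alphabet of size $Q\le201n$. Any two differ by at least $b$ in some coordinate.

**Step 1: extracting a cube.** We adapt the counting argument of Alon et al. (1997). A *box* of a family of vectors is a set of coordinates, each with two values at least $b$ apart, such that every combination of these values occurs in the family. The empty box is allowed.

We claim that every subfamily with at least $(3kQ^2)^l$ vectors has at least $2^l$ boxes. This is clear for $l=0$. For $l\ge1$, split the subfamily into disjoint pairs, with at most one vector left over. At least $(3kQ^2)^{l-1}$ pairs share a separating coordinate and the two values in it.

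By induction, each of the two subfamilies with these values has at least $2^{l-1}$ boxes. None of these boxes uses the separating coordinate. A box common to both subfamilies extends to a new box that does use it. So the two counts add, which proves the claim.

There are at most $(1+kQ^2)^t$ boxes with at most $t$ coordinates. Taking $l=\lfloor k/\log_2(3kQ^2)\rfloor$, we find a box with $s+1$ coordinates, where $s\ge\max(1,ck/\ln^2n)$.

Fix the value in one of these coordinates. We obtain points $y_0,\dots,y_s$, gaps $\Delta_i\ge b$, levels $t_i$, and functions $g_\sigma\in\mathcal G$ for $\sigma\in\{0,1\}^s$, with
$$|g_\sigma(y_0)-t_0|\le\zeta/2,\qquad|g_\sigma(y_i)-t_i-\sigma_i\Delta_i|\le\zeta/2\quad(1\le i\le s).$$

**Step 2: the distributions.** Put $\varrho=\min\{b^2/s,\ 1/n+b/(n\varepsilon)\}$. Give $y_i$ the mass $p_i=\varrho/(100\Delta_i^2)$ for $i\ge1$, and give $y_0$ the remaining mass. Let $A$ be an independent fair coin, and let $Y\in\{-1,1\}$ have conditional mean $(A-\frac12)g_\sigma(X)$. Then $\tau=g_\sigma$.

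Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. The two laws of one record have total variation distance at most $(2p_i\Delta_i+\zeta)/4$ and Kullback–Leibler divergence at most $(4p_i\Delta_i^2+\zeta^2)/3$. For any fixed queries, the two output laws are within total variation distance $1/2$, as we now check.

- If $b\le\varepsilon$, then $\varrho\le2/n$. The divergence between the full samples is at most $0.09$, and Pinsker's inequality applies.
- If $b>\varepsilon$, then $p_i\Delta_i\le1/(50n\varepsilon)$. Following Acharya et al. (2021), couple the samples so that they differ in at most $0.04/\varepsilon$ records on average. Each changed record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation.

**Step 3: Assouad's argument.** The law of the queries does not depend on $\sigma$. Condition on them, and suppose $x_j=y_i$. The two targets differ by at least $\Delta_i/2$. So the squared error of $\hat\tau_j$, averaged over $\sigma$ and $\sigma'$, is at least $(\Delta_i/4)^2/4$.

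Averaging over the cube and over the queries, the risk is at least
$$\sum_{i=1}^s\frac{p_i\Delta_i^2}{64}=\frac{s\varrho}{6400}\ge\frac{c\,\mathfrak R}{\ln^2n}.$$
Some $\sigma$ attains at least this average. ∎
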